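# Proving Asymptotic Normality in Poisson-Binomial Logistic Regression with One Integral Identity

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of Fishman and Rosenman's theorem that the approximate and exact maximum likelihood estimators in Poisson-Binomial logistic regression are consistent and asymptotically normal. One random variable bounds the estimation error, its square bounds the linearization error, and the fundamental theorem of calculus bounds its moments. The only limit theorem for sums that we invoke is the central limit theorem. The proof covers unequal precinct sizes and misspecification, gives finite-sample bounds, and corrects the covariance printed in the original statement.

## 1. Introduction

Ballots are secret, so election returns reveal individual preferences only through precinct totals. Ecological inference tries to recover those preferences, and its estimates are useful only when their sampling error is understood.

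Early methods regressed totals on aggregate covariates [5], and later ones brought in individual covariates [7]. Rosenman and Viswanathan [14] modeled each total as Poisson-Binomial and fit the model through a Normal approximation. Rosenman [13] studied the curvature of the exact likelihood. Fishman and Rosenman [4, Theorems 5 and 7] then established consistency and asymptotic normality for both likelihoods, and their estimator has since been applied to representation in Los Angeles [2]. Their proof uses Rademacher complexity, a vector contraction inequality [10], and two general theorems on M-estimators [15]. The classical argument of Wald and Cramér [3, 12, 16] also applies. It proves a uniform law of large numbers, then consistency, then convergence of the sample Hessian at random points.

We replace these stages with one bound. Let $W_n$ be the largest error in the gradient or Hessian of the sample objective. Every global optimizer lies within $CW_n$ of the target, and within $CW_n^2$ of the target plus a centered sample mean. An integral identity shows that $W_n$ has order $n^{-1/2}$, and both conclusions follow at once.

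The ingredients are known, and our contribution is the short route through them. The integral identity gives an elementary Sobolev inequality. Bounding random fields by such inequalities is standard in quasi-likelihood analysis; see [9] and [17, Remark 2.2]. The bound on the estimation error is a stability estimate from optimization [1, Proposition 4.32]. Deterministic expansions of estimators appear in [8], and uniform control of gradients and Hessians appears in [11]. That a Normal likelihood needs only a correct mean and variance is the principle of pseudo maximum likelihood [6].

Sections 2 and 3 state the model and the results. App. A gives two examples and a comparison with earlier proofs. The complete proof is in Apps. B.1 and B.2, and App. B.3 extends it to fixed designs and growing precincts.

## 2. Poisson-Binomial Logistic Regression

A precinct consists of covariates $X=(x_1,\dots,x_m)$, with $x_j\in\mathbb R^d$, and a count $Y\in\{0,\dots,m\}$. Put $p_j(\beta)=\sigma(x_j^\top\beta)$, where $\sigma(z)=1/(1+e^{-z})$. The Poisson-Binomial law $P_\beta$, its mean and its variance are given by

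$$
\sum_{k=0}^m P_\beta(k)z^k=\prod_{j=1}^m(1-p_j+p_jz),\qquad \mu=\sum_{j=1}^m p_j,\qquad v=\sum_{j=1}^m p_j(1-p_j). \tag{1}
$$

The approximate and exact negative log-likelihoods of a precinct are, up to an additive constant,

$$
f_{\rm Normal}(\beta)=\frac12\left(\log v+\frac{(Y-\mu)^2}{v}\right),\qquad f_{\rm PoiBin}(\beta)=-\log P_\beta(Y). \tag{2}
$$

Let $f$ be either one, and let $f_i$ be its value in precinct $i$. Write $L_n=\frac1n\sum_{i=1}^n f_i$ and $L=\mathbb Ef$. The estimator $\hat\beta_n$ is any measurable global minimizer of $L_n$ over a parameter set $\Theta$. The objectives in [4] are also divided by the mean precinct size, which does not change their optimizers.

**Assumption 1** ***(Sampling)*** *The precincts are i.i.d., with $1\le m\le M$ and $\|x_j\|\le R$ for constants $M$ and $R$. The set $\Theta$ is compact, and the target $\beta^*$ lies in its interior.*

These are the standing conditions of [4, App. B.2.4], except that $m$ is constant there. Identically distributed independent sampling and an interior target are implicit in that paper's use of [15, Theorem 5.23]. App. A.1 shows that compactness cannot simply be dropped.

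Let $\mathcal B$ be the set of parameters that a precinct cannot distinguish from $\beta^*$. For $f_{\rm Normal}$, these are the $\beta$ giving the same $\mu$ and $v$ as $\beta^*$. For $f_{\rm PoiBin}$, they are the $\beta$ giving the same multiset $\{x_j^\top\beta\}_{j\le m}$.

**Assumption 2** ***(Identifiability)*** *The matrix $H=\nabla^2L(\beta^*)$ has full rank, and one of the following holds.*

*(a) (Well specified.) Given $X$, the count $Y$ has law $P_{\beta^*}$, and $\Pr(\beta\in\mathcal B)<1$ for each $\beta\in\Theta\setminus\{\beta^*\}$.*

*(b) (Possibly misspecified.) The point $\beta^*$ is the unique minimizer of $L$ on $\Theta$.*

The condition $\bigcap_i\mathcal B_i=\{\beta^*\}$ of [4] implies the condition on $\mathcal B$ in (a), since a point lying in $\mathcal B$ almost surely lies in every $\mathcal B_i$ almost surely. Case (b) is the hypothesis under which [4] treats misspecification. We do not need that paper's assumption of diverging precinct variances.

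## 3. Asymptotics via an Integral Identity

Let $J=\operatorname{Cov}(\nabla f(\beta^*))$. Throughout, $C$ is a deterministic constant that may change from line to line but does not depend on $n$. Norms are Euclidean or operator norms.

**Theorem 1** ***(Consistency and Asymptotic Normality)*** *Under Assumptions 1 and 2, for either likelihood,*

$$
\hat\beta_n\xrightarrow{\text{a.s.}}\beta^*\qquad\text{and}\qquad \sqrt n\,(\hat\beta_n-\beta^*)\xrightarrow{d}\mathcal N\big(0,H^{-1}JH^{-1}\big). \tag{3}
$$

*Moreover, for every $n$,*

$$
\mathbb E\|\hat\beta_n-\beta^*\|^2\le \frac Cn,\qquad \mathbb E\big\|\hat\beta_n-\beta^*+H^{-1}\nabla L_n(\beta^*)\big\|\le\frac Cn. \tag{4}
$$

*For the exact likelihood in case (a), $J=H$, so the limiting covariance is $H^{-1}$.*

Statement (3) is Theorems 5 and 7 of [4], with one necessary correction. Those theorems print the expected Hessian of the log-likelihood as the covariance, which is false (App. A.1). The matrix in (3) is the one supplied by the theorem that their proof invokes.

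The proof has three steps. The first concerns only the population objective.

**Lemma 2** ***(Quadratic Growth)*** *There is $c>0$ such that*

$$
L(\beta)-L(\beta^*)\ge c\|\beta-\beta^*\|^2\qquad\text{for all }\beta\in\Theta. \tag{5}
$$

Fix a cube $K=[-a,a]^d$ containing $\Theta$, and define

$$
G_n=L_n-L,\qquad W_n=\sup_{\beta\in K}\max\big\{\|\nabla G_n(\beta)\|,\ \|\nabla^2G_n(\beta)\|\big\}.
$$

The second step is deterministic. It holds however many local optima $L_n$ has.

**Lemma 3** ***(Stability)*** *For every sample,*

$$
\|\hat\beta_n-\beta^*\|\le W_n/c,\qquad \big\|\hat\beta_n-\beta^*+H^{-1}\nabla L_n(\beta^*)\big\|\le CW_n^2. \tag{6}
$$

The third step bounds the supremum by an integral, so that the randomness can be handled at one parameter value at a time.

**Lemma 4** ***(Sobolev Bound)*** *With $Q=[-a-1,a]^d$ and $\alpha$ ranging over multi-indices,*

$$
\mathbb EW_n^4\le C\max_{|\alpha|\le d+2}\ \sup_{t\in Q}\ \mathbb E|\partial^\alpha G_n(t)|^4 . \tag{7}
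$$

*In particular, $\mathbb EW_n^4\le C/n^2$.*

## 4. Conclusion

Both Poisson-Binomial objectives have derivatives of every order, and we have used those derivatives in place of empirical process theory. Consistency and asymptotic normality then come from the two inequalities in (6). As in [4], the result concerns a global optimizer. Whether a given algorithm finds one is a separate question.

## Appendix A. Application

### A.1. Two Examples

Both examples use the approximate likelihood in a well-specified model. They explain the form of Theorem 1 and play no part in its proof.

**The printed covariance must be corrected.** Take $d=1$, constant $m$, and all $x_j=1$. At $\beta^*=0$, formulas (8) and (9) below give $H=J=m/4$, so the limiting variance is $4/m$. The expected Hessian of the normalized log-likelihood in [4] is $-1/4$.

Using $H^{-1}$ would not be correct either. Take $m=1$ and $\beta^*\ne0$, so that $v^*=v(\beta^*)<1/4$. Then $\sigma(\hat\beta_n)$ eventually equals the sample mean $\bar Y$, and the limiting variance is $1/v^*>4$. But (9) gives $H=1/2-v^*$, so $H^{-1}<4$.

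**The theorem fails for $\Theta=\mathbb R^d$.** Let $d=2$, and give every precinct three voters with covariates $(1,0),(0,1),(0,1)$. Write $p=\sigma(\beta_1)$ and $q=\sigma(\beta_2)$, with true values $(1/2,1/8)$. Then

$$
\mu=p+2q,\qquad v=\mu-\tfrac13\mu^2-\tfrac23(p-q)^2 .
$$

The only other pair with the true mean and variance is $(0,3/8)$, which no finite $\beta$ attains. The Jacobian determinant of $(p,q)\mapsto(\mu,v)$ is $4(p-q)$, so $H$ has full rank by (9). Thus Assumption 2(a) holds on $\mathbb R^2$.

Any parameter matching the sample mean $\bar Y$ and variance $s^2=\frac1n\sum_i(Y_i-\bar Y)^2$ is a global minimizer. One solution of the matching equations is

$$
p_n=\frac{\bar Y-2\delta_n}{3},\qquad q_n=\frac{\bar Y+\delta_n}{3},\qquad \delta_n=\sqrt{\tfrac32\big(\bar Y-\tfrac13\bar Y^2-s^2\big)}\to\tfrac38 .
$$

By the delta method, $\sqrt n\,p_n$ has a centered Normal limit. Its variance is positive, because the linearization is a nonconstant quadratic in $Y$ and $Y$ takes four values. So with probability tending to $1/2$ we have $(p_n,q_n)\in(0,1)^2$. This gives a global minimizer whose first coordinate diverges to $-\infty$.

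### A.2. Comparison Against Other Proofs

Every approach starts by checking regularity and identifiability. They differ in what comes next.

- **The proof in [4]** computes a Lipschitz constant for each likelihood, bounds two Rademacher complexities using [10], and applies a concentration theorem. It then invokes [15, Theorems 5.7 and 5.23], the second of which rests on maximal inequalities for empirical processes.
- **The classical proof** [3, 12, 16] is the simplest earlier route we know. It makes the law of large numbers uniform by a covering argument and deduces consistency. It then shows that the sample Hessian converges along a random segment, and inverts that random matrix on an event of probability tending to one. Here identity (10) and a fourth moment replace the uniform law. Lemma 3 replaces the remaining limiting arguments with inequalities valid for every sample, and only the fixed matrix $H$ is inverted.
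- **Quasi-likelihood analysis** [17] also uses quadratic growth and Sobolev inequalities, and is the closest in its ingredients. It goes on to use a polynomial large deviation inequality and weak convergence of a local random field. Lemma 3 makes both unnecessary here.
- **Fixed point arguments** [8] expand a stationary point near $\beta^*$. For a non-convex objective, a further argument must identify that point with the global optimizer.

Our route uses $d+2$ derivatives where the classical one uses two. For the likelihoods (2), this is no restriction.

## Appendix B. Methods

### B.1. Gradients and Hessians

For fixed $(m,Y)$, both functions in (2) are infinitely differentiable in $(X,\beta)$, because $v>0$ and $P_\beta(Y)>0$. There are finitely many pairs $(m,Y)$, and the covariates lie in a compact set. Hence each derivative $\partial^\alpha f$ is bounded by a deterministic constant on each bounded set of parameters. It follows that $L$ is smooth and $\partial^\alpha L=\mathbb E\,\partial^\alpha f$.

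The rest of this subsection only evaluates the covariance in case (a). For the exact likelihood,

$$
\nabla^2f=\nabla f\,\nabla f^\top-\nabla^2P_\beta(Y)/P_\beta(Y).
$$

Since $\sum_kP_\beta(k)=1$, both $\nabla f$ and the last term have conditional mean zero at $\beta^*$. Thus $H=J$.

For the approximate likelihood, with $r=Y-\mu$,

$$
\nabla f=-\frac rv\,\nabla\mu-\frac{r^2-v}{2v^2}\,\nabla v. \tag{8}
$$

At $\beta^*$, both $r$ and $r^2-v$ have conditional mean zero. Differentiating again therefore gives

$$
H=\mathbb E\left[\frac{\nabla\mu\,\nabla\mu^\top}{v}+\frac{\nabla v\,\nabla v^\top}{2v^2}\right]_{\beta=\beta^*}. \tag{9}
$$

### B.2. Statistical Results

#### B.2.1. IDENTIFIABILITY RESULTS

**Proof of Lemma 2** We first show that (a) implies (b). Let $\phi(t)=t-1-\log t$, which is nonnegative and vanishes only at $t=1$. With stars marking values at $\beta^*$,

$$
\begin{aligned}
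\mathbb E[f_{\rm Normal}(\beta)-f_{\rm Normal}(\beta^*)\mid X]&=\frac12\,\phi\Big(\frac{v^*}{v}\Big)+\frac{(\mu-\mu^*)^2}{2v},\\
\mathbb E[f_{\rm PoiBin}(\beta)-f_{\rm PoiBin}(\beta^*)\mid X]&=\sum_{k=0}^mP_{\beta^*}(k)\,\phi\Big(\frac{P_\beta(k)}{P_{\beta^*}(k)}\Big).
\end{aligned}
$$

Both expressions are nonnegative. The first vanishes only if $\beta\in\mathcal B$. The second vanishes only if $P_\beta=P_{\beta^*}$. This also forces $\beta\in\mathcal B$, because the polynomial in (1) has roots $-e^{-x_j^\top\beta}$, counted with multiplicity. (This is a generating-function form of the root argument in [4, Lemma 3].) Taking expectations gives (b).

Under (b), the point $\beta^*$ is an interior minimizer, so $\nabla L(\beta^*)=0$ and the full-rank matrix $H$ is positive definite. By Taylor's theorem, the ratio $(L(\beta)-L(\beta^*))/\|\beta-\beta^*\|^2$ has a positive lower bound on a small punctured open ball about $\beta^*$. On the compact part of $\Theta$ outside that ball, the ratio is continuous and positive. This proves (5). ■

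#### B.2.2. STABILITY, CONSISTENCY, AND ASYMPTOTIC NORMALITY

**Proof of Lemma 3** Write $h=\hat\beta_n-\beta^*$. By (5), the inequality $L_n(\hat\beta_n)\le L_n(\beta^*)$, and the mean value theorem on $K$,

$$
c\|h\|^2\le L(\hat\beta_n)-L(\beta^*)\le G_n(\beta^*)-G_n(\hat\beta_n)\le W_n\|h\|.
$$

This is the first bound.

For the second, (5) gives $\nabla L(\beta^*)=0$ and $\|H^{-1}\|\le1/(2c)$. In particular, $S:=\nabla L_n(\beta^*)=\nabla G_n(\beta^*)$. Choose $\rho>0$ so that $\Theta$ contains the ball of radius $\rho$ about $\beta^*$.

If $W_n<c\rho$, then $\hat\beta_n$ is interior, so $\nabla L(\hat\beta_n)+\nabla G_n(\hat\beta_n)=0$. Since the third derivatives of $L$ are bounded on $K$,

$$
\begin{aligned}
\|Hh+S\|&\le\|Hh-\nabla L(\hat\beta_n)\|+\|\nabla G_n(\beta^*)-\nabla G_n(\hat\beta_n)\|\\
&\le C\|h\|^2+W_n\|h\|\le CW_n^2 .
\end{aligned}
$$

Applying $H^{-1}$ gives the claim. If instead $W_n\ge c\rho$, then

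$$
\|h+H^{-1}S\|\le \frac{3W_n}{2c}\le\frac{3W_n^2}{2c^2\rho}.\qquad ■
$$

**Proof of Lemma 4** The polynomial $w(t)=\prod_{k=1}^d(t_k+a+1)$ is at least $1$ on $K$ and vanishes whenever some $t_k=-a-1$. For smooth $g$ and $\beta\in K$, the fundamental theorem of calculus in each coordinate gives

$$
w(\beta)g(\beta)=\int_{\prod_k[-a-1,\,\beta_k]}\partial_1\cdots\partial_d(wg)(t)\,dt. \tag{10}
$$

Take $g$ to be each entry of $\nabla G_n$ and $\nabla^2G_n$ in turn. The product rule yields

$$
W_n\le C\sum_{|\alpha|\le d+2}\int_Q|\partial^\alpha G_n(t)|\,dt .
$$

Hölder's inequality and Tonelli's theorem now give (7).

For fixed $t$ and $\alpha$, the quantity $\partial^\alpha G_n(t)$ is an average of $n$ independent centered variables. By App. B.1, they are bounded by one constant $b$ for all $t\in Q$ and $|\alpha|\le d+2$. In the fourth power of their sum, at most $3n^2$ terms have nonzero mean. Hence $\mathbb E|\partial^\alpha G_n(t)|^4\le3b^4/n^2$. ■

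**Proof of Theorem 1** By Lemma 4, $\mathbb E\sum_nW_n^4<\infty$, so $W_n\to0$ almost surely. Also $\mathbb EW_n^2\le C/n$. Lemma 3 then gives consistency and both bounds in (4). By the second of these,

$$
\sqrt n\,(\hat\beta_n-\beta^*)=-H^{-1}\frac1{\sqrt n}\sum_{i=1}^n\nabla f_i(\beta^*)+e_n,\qquad \mathbb E\|e_n\|\le \frac C{\sqrt n}.
$$

The summands are i.i.d. and bounded, with mean $\nabla L(\beta^*)=0$ and covariance $J$. The central limit theorem gives (3). The identity $J=H$ for the well-specified exact likelihood was shown in App. B.1. ■

### B.3. Extension to Fixed Designs and Large Precincts

The same inequalities apply when the covariates are fixed and the precincts grow. The rate is then set by the total number of voters $N=\sum_im_i$, in line with the simulations in [4, Table 1]. In this setting we assume identifiability in the uniform form (5).

**Theorem 5** ***(Fixed Designs)*** *Let $\Theta$ and $\beta^*$ be as in Assumption 1. Consider a sequence of deterministic designs with $\|x_{ij}\|\le R$, arbitrary sizes $m_i\ge1$, and independent counts drawn from the model at $\beta^*$. Let $\hat\beta$ minimize $F=N^{-1}\sum_if_{{\rm Normal},i}$ on $\Theta$. Suppose that $\mathbb EF$ satisfies (5) with the same $c$ for every design. Then*

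$$
\mathbb E\|\hat\beta-\beta^*\|^2\le C/N,
$$

*with $C$ independent of the design. If also $\max_im_i/N\to0$, $\nabla^2\mathbb EF(\beta^*)\to H$, and $N\operatorname{Cov}(\nabla F(\beta^*))\to J$, then*

$$
\sqrt N\,(\hat\beta-\beta^*)\xrightarrow{d}\mathcal N(0,H^{-1}JH^{-1}).
$$

**Proof** On $Q$, the functions $\mu_i/m_i$, $v_i/m_i$ and $m_i/v_i$, and their derivatives of any fixed order, are bounded uniformly over designs. With $r_i=Y_i-\mu_i^*$,

$$
\mathbb Ef_i=\frac12\left(\log v_i+\frac{v_i^*+(\mu_i^*-\mu_i)^2}{v_i}\right),\qquad f_i-\mathbb Ef_i=\frac{r_i^2-v_i^*}{2v_i}+r_i\,\frac{\mu_i^*-\mu_i}{v_i}.
$$

The third derivatives of $\mathbb Ef_i$ are therefore $O(m_i)$, and those of $\mathbb EF$ are $O(1)$. So the proof of Lemma 3 applies to $(F,\mathbb EF)$ with uniform constants.

Let $\xi_i=\partial^\alpha(f_i-\mathbb Ef_i)(t)$, where $t\in Q$ and $|\alpha|\le d+2$. Since $|r_i|\le m_i$, we have $|\xi_i|\le C(1+|r_i|)$. Since $r_i$ is a sum of $m_i$ independent centered variables bounded by $1$, we have $\mathbb Er_i^4\le3m_i^2$. Thus $\mathbb E\xi_i^4\le Cm_i^2$ and

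$$
\mathbb E\Big(\sum_i\xi_i\Big)^4\le\sum_i\mathbb E\xi_i^4+3\Big(\sum_i\mathbb E\xi_i^2\Big)^2\le CN^2 .
$$

Now (7) and (6), applied to $F-\mathbb EF$, give (4) with $N$, $F$ and $\nabla^2\mathbb EF(\beta^*)$ in place of $n$, $L_n$ and $H$.

Finally, the vectors $\nabla f_i(\beta^*)$ are independent and centered, and

$$
N^{-2}\sum_i\mathbb E\|\nabla f_i(\beta^*)\|^4\le C\max_im_i/N\to0 .
$$

The limit $H$ is invertible because $H\succeq2cI$. Lyapunov's central limit theorem finishes the proof. ■
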